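# A DIRECT PROOF OF THE EXTENDED SCHWARZKOPF MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules for control problems with mixed constraints usually rest on a rank condition. Schwarzkopf showed that a covering condition can serve instead, provided that the velocities and the constraint values jointly form a convex set. Keeping these two assumptions, Clarke, Ledyaev and de Pinho extended his rule to data that are Lipschitz in the state, and to constraints $\theta_t(x,u)\in\Phi_t$ with $\Phi_t$ closed and $\theta$ strictly differentiable in $x$ along the optimal arc. Their proof passes through a general theorem on mixed constraints. We prove their result in full without invoking any necessary condition of optimal control. Ekeland's principle is applied to the least-squares residual of the problem, and the multipliers are obtained as limits of the normalized residuals.

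**Key words.** optimal control, mixed constraints, covering condition, variational principle

**AMS subject classifications.** 49K15, 49K21

## 1. Introduction.

When the state and the control of a system are tied by a constraint $\theta_t(x(t),u(t))\in\Phi_t$, one hopes for a maximum principle in which the constraint is represented by a summable multiplier. This requires some regularity, which is most often expressed through derivatives in the control variable. Clarke and de Pinho [7] gave a very general theorem of that kind; later constraint qualifications can be found in [13, 16].

Schwarzkopf [20, 21] took another route, which was pursued by de Pinho, Vinter and Zheng [9]. Here the values of $\theta$ must cover a ball as the control varies, and the velocities and constraint values must jointly form a convex set. Clarke, Ledyaev and de Pinho [8, Theorem 3.1] corrected and extended the earlier statements of this rule. Theirs is the only proof that we know at this level of generality. It specializes the theorem of [7], itself based on the theory of differential inclusions in [6], to control-affine systems. It then builds a sequence of such systems from finite nets in the space of multipliers, verifies a constraint qualification for each, and passes to the limit.

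This article proves the same theorem from textbook facts alone. We measure the violation of all the constraints, the differential equation included, by one Hilbert norm, and we minimize it approximately. Varying the control gives the Weierstrass condition, and varying the state gives the adjoint inclusion. No maximum principle, implicit function theorem or theory of differential inclusions is used. The finite nets are replaced by a single system that mixes countably many controls. This is possible because a convex set in finite dimensions, closed or not, contains the countable convex combinations of its bounded sequences.

The ingredients have their own history. The use of the variational principle for necessary conditions goes back to Ekeland [10] and Clarke [4]. A root-sum-of-squares penalty whose normalized residuals serve as multipliers is familiar from Li and Yong [14] (see also [2]) and from the extremal principle of Kruger and Mordukhovich [15]. Quadratic penalization of the dynamics is Balakrishnan's technique [1], and Ioffe [12] uses reduction to unconstrained problems systematically. Mixing controls with variable weights is Gamkrelidze's device [11]. From [8] we take the use of such mixtures for this problem, and the idea of bounding the multiplier by combining the covering and Weierstrass conditions.

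We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $d_S$ for the distance to a closed set $S$. If $z$ is a nearest point in $S$ to $y$, the nonnegative multiples of $y-z$ are *proximal normals* to $S$ at $z$. Limits of proximal normals at points tending to $z$ form the cone $N^L_S(z)$, whose closed convex hull is $N^C_S(z)$. The limiting subdifferential and the generalized gradient are denoted by $\partial_L$ and $\partial_C$. Measurability on $[a,b]\times\mathbb R^d$ refers to the product $\mathcal L\times\mathcal B$ of the Lebesgue and Borel $\sigma$-fields.

## 2. Preliminaries.

Apart from basic integration theory and functional analysis, we use four standard facts.

**(E)** *Ekeland's principle* [10]. Let $J\ge0$ be continuous on a complete metric space $(X,d)$, and let $J(w_0)\le\eta^2$, where $\eta>0$. Then some point $w$ with $d(w,w_0)\le\eta$ and $J(w)\le\eta^2$ minimizes $J(\cdot)+\eta\, d(\cdot,w)$.

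**(S)** *Measurable selection* [3, Theorems III.22 and III.23]. If $\Gamma\subset[a,b]\times\mathbb R^d$ is measurable, then its projection $T$ on $[a,b]$ is Lebesgue measurable, and some measurable function $\gamma$ satisfies $(t,\gamma(t))\in\Gamma$ a.e. on $T$.

**(G)** *Generalized gradients* [5, §§2.1 and 2.3]. If $h$ is Lipschitz near $x$ with constant $L$, then $\partial_Ch(x)=-\partial_C(-h)(x)$ is a nonempty compact convex subset of $B(0,L)$, with support function
$$h^\circ(x;v)=\limsup_{z\to x,\ s\downarrow0}\ \frac{h(z+sv)-h(z)}{s}.$$

**(N)** *Normals to an epigraph* [18, Theorem 8.9 and Corollary 10.9]. Let $\ell$ be locally Lipschitz on $\mathbb R^d$, let $E\subset\mathbb R^d$ be closed, and set
$$D:=\{(e,\tau):e\in E,\ \tau\ge\ell(e)\}.\tag{2.1}$$
If $e\in E$ and $(\xi,-\mu)\in N^L_D(e,\ell(e))$, then $\mu\ge0$ and $\xi\in\partial_L(\mu\ell)(e)+N^L_E(e)$.

The following observation is also classical [19]. Let $\Sigma$ be the set of sequences $c=(c^0,c^1,\dots)$ of nonnegative numbers with sum $1$, and write $|\cdot|_1$ for the $\ell^1$ norm.

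LEMMA 2.1. *If $(\gamma_j)$ is a bounded sequence in a convex set $C\subset\mathbb R^d$ and $c\in\Sigma$, then $\gamma:=\sum_jc^j\gamma_j$ belongs to $C$.*

*Proof.* Discard the terms with $c^j=0$. If $\gamma$ is not in the convex hull of the remaining points, it can be properly separated from that hull [17, Theorem 11.3]. Thus some vector $v$ satisfies $\langle v,\gamma_j-\gamma\rangle\ge0$ for all $j$, with at least one strict inequality. Multiplying by $c^j$ and summing gives $0>0$. □

## 3. The main theorem.

The problem, posed over arcs (absolutely continuous functions) $x:[a,b]\to\mathbb R^n$ and measurable controls $u:[a,b]\to\mathbb R^m$, is
$$(Q)\quad\begin{cases}\text{Minimize }\ell(x(a),x(b))\text{ subject to}\\ \quad x'(t)=f_t(x(t),u(t))\ \text{ a.e.},\\ \quad\theta_t(x(t),u(t))\in\Phi_t,\quad u(t)\in U_t\ \text{ a.e.},\\ \quad(x(a),x(b))\in E.\end{cases}$$
The function $\theta$ takes values in $\mathbb R^\kappa$, and the subscript $t$ indicates dependence on time. We fix $\epsilon>0$ and an admissible process $(x_*,u_*)$ whose cost is least among the admissible processes with
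$$\|x-x_*\|_\infty\le\epsilon,\qquad\int_a^b|x'-x_*'|\,dt\le\epsilon.$$
We put $G_t:=(f_t,\theta_t)$ and $\theta^*_t:=\theta_t(x_*(t),u_*(t))$.

**Hypotheses for Theorem 3.1.** Conditions involving a given $t$ are required for almost every $t$.

**[H1]** $E$ is closed and $\ell$ is locally Lipschitz.

**[H2]** The graph of $U$ is measurable, as is $(t,u)\mapsto G_t(x,u)$ for each $x$. The multifunction $\Phi$ is measurable, with closed values.

**[H3]** The functions $f_t(\cdot,u)$, $u\in U_t$, have a common Lipschitz constant $k^f_t$ on $B(x_*(t),\epsilon)$, and $k^f$ is summable.

**[H4]** The functions $\theta_t(\cdot,u)$, $u\in U_t$, have a common Lipschitz constant $k^\theta$ on $B(x_*(t),\epsilon)$, independent of $t$. The function $\theta_t(\cdot,u_*(t))$ is strictly differentiable at $x_*(t)$.

**[H5]** For some $\delta>0$ and some summable $r$,
$$B(\theta^*_t,\delta)\subset\{\theta_t(x_*(t),u):u\in U_t,\ |f_t(x_*(t),u)|\le r(t)\}.$$

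**[H6]** The set $G_t(x,U_t)$ is convex whenever $x\in B(x_*(t),\epsilon)$.

These are the hypotheses of [8], except that strict differentiability is assumed there for every $u\in U_t$.

THEOREM 3.1. *Assume* [H1]–[H6]. *Then there are an arc $p$, a number $\lambda_0\ge0$ and a summable function $\lambda:[a,b]\to\mathbb R^\kappa$ such that*
$$\lambda_0+\|p\|_\infty=1,\tag{3.1}$$
$$(p(a),-p(b))\in\partial_L(\lambda_0\ell)(x_*(a),x_*(b))+N^L_E(x_*(a),x_*(b)),\tag{3.2}$$
*and such that, with $H_t(x,u):=\langle p(t),f_t(x,u)\rangle-\langle\lambda(t),\theta_t(x,u)\rangle$, we have for almost every $t$*
$$\lambda(t)\in N^C_{\Phi_t}(\theta^*_t),\tag{3.3}$$
$$-p'(t)\in\partial_C\{H_t(\cdot,u_*(t))\}(x_*(t)),\tag{3.4}$$
$$H_t(x_*(t),u)\le H_t(x_*(t),u_*(t))\quad\forall\,u\in U_t.\tag{3.5}$$

*Proof.* **Step 1. Normalization.** We disregard the null set of times at which a hypothesis fails, and we halve $\epsilon$. For any arc $x$ with $\|x-x_*\|_\infty\le\epsilon$, approximation by step functions then shows that $(t,u)\mapsto G_t(x(t),u)$ is measurable on the graph of $U$. This is the only measurability of $G$ that we need, and it survives the three changes that follow.

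First, replace $G_t(x,u)$ by $G_t(x_*(t)+x,u)-(x_*'(t),\theta^*_t)$ and $r$ by $r+|x_*'|$, and translate $\Phi_t$, $E$ and $\ell$ accordingly. We then have
$$x_*=0,\qquad G_t(0,u_*(t))=0,\qquad0\in\Phi_t,\qquad 0\in E,\qquad\ell(0)=0.$$

Second, take $\int_a^t\rho$ as the new time, where $\rho:=1+k^f+r$. This change of variable and its inverse are absolutely continuous. It divides $f$ by $\rho$ and preserves $\int|x'|$. Multipliers for the new problem give multipliers for the old one, with $\lambda$ multiplied by $\rho$; the integral of $|\lambda|$ is unchanged. So we may suppose that $r\equiv1$, and that each $G_t(\cdot,u)$ has Lipschitz constant $K:=1+k^\theta$ on $B(0,\epsilon)$.

Third, take $\delta\le1$ and replace $\Phi_t$ by $\Phi_t\cap B(0,\delta/2)$. This affects neither the optimality of $(x_*,u_*)$ nor the cone $N^C_{\Phi_t}(0)$.

Now set $C_t:=G_t(0,U_t)\cap B(0,2)$. For $\lambda\ne0$, [H5] provides a point $(v,-\delta\lambda/|\lambda|)$ of $C_t$ with $|v|\le1$. Since also $0\in C_t$,
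$$\sup_{\gamma\in C_t}\langle(p,-\lambda),\gamma\rangle\ge\delta|\lambda|-|p|\qquad\forall\,(p,\lambda)\in\mathbb R^n\times\mathbb R^\kappa.\tag{3.6}$$

**Step 2. The penalized problem.** List the open balls of $\mathbb R^{n+\kappa}$ with rational center and radius as $O_1,O_2,\dots$. By (S) there are measurable controls $u_j(t)\in U_t$ such that $G_t(0,u_j(t))\in C_t\cap O_j$ when this set is nonempty, and $u_j(t)=u_*(t)$ otherwise. Put $u_0:=u_*$. For almost every $t$, the points $G_t(0,u_j(t))$ form a dense subset of $C_t$. For $|x|\le\epsilon$ and $c\in\Sigma$, define
$$G_t[x,c]=(f_t[x,c],\theta_t[x,c]):=\sum_{j\ge0}c^j\,G_t(x,u_j(t)).$$
With $M:=2+K\epsilon$, we have
$$|G_t[x,c]|\le M,\qquad|G_t[x,c]-G_t[\tilde x,\tilde c]|\le K|x-\tilde x|+M|c-\tilde c|_1.\tag{3.7}$$
Let $e_0,e_1,\dots$ be the vertices of $\Sigma$, so that $G_t[0,e_0]=0$.

Let $W$ be the Hilbert space of arcs with $\|x\|^2:=|x(a)|^2+\int|x'|^2<\infty$. Let $X$ consist of the pairs $(x,c)$ with $x\in W$, $\|x\|_\infty\le\epsilon$ and $c:[a,b]\to\Sigma$ measurable. It is complete for the distance $\|x-\tilde x\|+\int|c-\tilde c|_1$. With $D$ as in (2.1), define for $i\ge1$
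$$J_i(x,c):=\Big\{d_D\big(x(a),x(b),-i^{-2}\big)^2+\int_a^b\Big(|x'-f_t[x,c]|^2+d_{\Phi_t}(\theta_t[x,c])^2\Big)dt\Big\}^{1/2}.$$
This function is continuous on $X$ by (3.7), and $J_i(0,e_0)\le i^{-2}$. Let $(x_i,c_i)$ be the point given by (E) with $\eta=1/i$. Then $x_i\to0$ in $W$, hence uniformly. Along a subsequence, $|c_i(t)-e_0|_1\to0$ a.e., and so
$$g_i(t)=(v_i(t),w_i(t)):=G_t[x_i(t),c_i(t)]\to0\quad\text{a.e.}$$
We keep only those $i$ for which $\|x_i\|_\infty\le\min\{\epsilon/2,\delta/(4K)\}$ and $\int|x_i'|\le\epsilon$.

We claim that $\nu_i:=J_i(x_i,c_i)$ is positive. By [H6] and Lemma 2.1, $g_i(t)\in G_t(x_i(t),U_t)$. So (S) gives a measurable control $u(t)\in U_t$ with $g_i(t)=G_t(x_i(t),u(t))$ a.e. If $\nu_i$ were zero, $(x_i,u)$ would be admissible for $(Q)$ with cost at most $-i^{-2}$, contrary to optimality.

Let $z_i$ be a nearest point in $D$ to $(x_i(a),x_i(b),-i^{-2})$. Let $\varphi_i(t)$ be a nearest point in $\Phi_t$ to $w_i(t)$, chosen measurably. Both sets contain the origin, so $z_i\to0$ and $\varphi_i(t)\to0$ a.e. In the Hilbert space $\mathbb R^{2n+1}\times L^2\times L^2$, consider the residual
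$$R_i(x,c):=\Big((x(a),x(b),-i^{-2})-z_i,\ \ x'-f_t[x,c],\ \ \theta_t[x,c]-\varphi_i\Big).$$
We have $J_i\le\|R_i\|$, with equality at $(x_i,c_i)$. The approximate multipliers are the components of the unit vector
$$m_i=\big((\xi_i,-\mu_i),\,p_i,\,\lambda_i\big):=R_i(x_i,c_i)/\nu_i,$$
and we put $q_i:=(p_i,-\lambda_i)$. By construction, $(\xi_i,-\mu_i)$ is a proximal normal to $D$ at $z_i$, and $\lambda_i(t)$ is a proximal normal to $\Phi_t$ at $\varphi_i(t)$.

For $(x,c)\in X$, write $\Delta:=R_i(x,c)-R_i(x_i,c_i)$. Then
$$J_i(x,c)\le\|R_i(x,c)\|\le\frac{\|R_i(x,c)\|^2+\nu_i^2}{2\nu_i}=\nu_i+\langle m_i,\Delta\rangle+\frac{\|\Delta\|^2}{2\nu_i}.$$
The minimizing property in (E) therefore yields
$$0\le\langle m_i,\Delta\rangle+\frac{\|\Delta\|^2}{2\nu_i}+\frac1i\Big(\|x-x_i\|+\int_a^b|c-c_i|_1\,dt\Big).\tag{3.8}$$

**Step 3. Varying the control.** Fix $j$ and a measurable set $A\subset[a,b]$. In (3.8) take $x=x_i$ and $c=c_i+s\mathbf 1_A(e_j-c_i)$, where $0<s\le1$. Then $\Delta$ is proportional to $s$. Dividing by $s$ and letting $s\downarrow0$, we get
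$$\int_A\langle q_i,G_t(x_i,u_j)-g_i\rangle\,dt\le\frac2i\operatorname{meas}A.$$
As $A$ is arbitrary, the integrand is at most $2/i$ a.e. The Lipschitz condition and the density of the points $G_t(0,u_j(t))$ now give, for almost every $t$,
$$\sup_{\gamma\in C_t}\langle q_i(t),\gamma\rangle\le\langle q_i(t),g_i(t)\rangle+K\|x_i\|_\infty|q_i(t)|+2/i.\tag{3.9}$$

Since $w_i=\varphi_i+\nu_i\lambda_i$ and $|\varphi_i|\le\delta/2$, we have
$$\langle q_i,g_i\rangle=\langle p_i,v_i\rangle-\langle\lambda_i,\varphi_i\rangle-\nu_i|\lambda_i|^2\le M|p_i|+(\delta/2)|\lambda_i|.$$
The second term on the right of (3.9) is at most $(\delta/4)(|p_i|+|\lambda_i|)$. The left side is at least $\delta|\lambda_i|-|p_i|$, by (3.6). Hence
$$(\delta/4)\,|\lambda_i(t)|\le(M+2)\,|p_i(t)|+2/i\quad\text{a.e.}\tag{3.10}$$

**Step 4. Varying the state.** Let $s_i:=\nu_i/i$, which tends to $0$. For $y\in W$ and large $i$, set
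$$Q_iy(t):=\frac{G_t[x_i(t)+s_iy(t),c_i(t)]-g_i(t)}{s_i},\qquad\text{so that}\quad|Q_iy(t)|\le K|y(t)|.$$
Let $(y_i)$ be any bounded sequence in $W$. In (3.8) take $x=x_i+s_iy_i$ and $c=c_i$, and divide by $s_i$. Since $\|\Delta\|=O(s_i)$, the last two terms become $O(1/i)$. Thus
$$\liminf_{i\to\infty}\Big\{\langle\xi_i,(y_i(a),y_i(b))\rangle+\int_a^b\big(\langle p_i,y_i'\rangle-\langle q_i,Q_iy_i\rangle\big)dt\Big\}\ge0.\tag{3.11}$$

**Step 5. The limit.** Pass to a subsequence along which $(\xi_i,\mu_i)\to(\xi,\lambda_0)$, and $(p_i,\lambda_i)\to(p,\lambda)$ weakly in $L^2$. In particular, $\lambda$ is summable. By (N),
$$\lambda_0\ge0,\qquad\xi\in\partial_L(\lambda_0\ell)(0)+N^L_E(0).\tag{3.12}$$

The arcs $y_i(t):=\int_a^t(p-p_i)$ are bounded in $W$ and tend to $0$ pointwise, hence also in $L^2$. For them, (3.11) reads $\liminf\int\langle p_i,p-p_i\rangle\ge0$. Since $\int\langle p,p-p_i\rangle\to0$, it follows that $p_i\to p$ *strongly* in $L^2$. Taking a further subsequence, we have $p_i(t)\to p(t)$ a.e.

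*Conditions (3.3) and (3.5).* For almost every $t$, the sequence $\lambda_i(t)$ is bounded by (3.10), so the right side of (3.9) tends to $0$. Moreover, $\lambda_i(t)$ is a proximal normal to $\Phi_t$ at $\varphi_i(t)\to0$. Therefore every cluster point of $\lambda_i(t)$ lies in the closed convex set
$$\Lambda_t:=\big\{\omega\in N^C_{\Phi_t}(0):\ \langle(p(t),-\omega),\gamma\rangle\le0\ \ \forall\,\gamma\in C_t\big\},$$
and $d_{\Lambda_t}(\lambda_i(t))\to0$. By Mazur's lemma, $\lambda$ is the a.e. limit of convex combinations of ever later terms of $(\lambda_i)$. As $d_{\Lambda_t}$ is convex and continuous, $\lambda(t)\in\Lambda_t$ a.e. This proves (3.3). It also proves (3.5): the convex set $G_t(0,U_t)$ contains $0$, so each of its points has a positive multiple in $C_t$.

*Conditions (3.2) and (3.4).* Put $q:=(p,-\lambda)$ and $h_t(x):=-\langle q(t),G_t(x,u_*(t))\rangle$, and fix $y\in W$. The quotient $Q_iy(t)$ differs from
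$$\frac{G_t(x_i(t)+s_iy(t),u_*(t))-G_t(x_i(t),u_*(t))}{s_i}$$
by at most $K|y(t)|\,|c_i(t)-e_0|_1$, which tends to $0$ a.e. This has two consequences. First,
$$\limsup_{i\to\infty}\,\langle-q(t),Q_iy(t)\rangle\le h_t^\circ(0;y(t))\quad\text{a.e.}$$
Second, by strict differentiability, the $\theta$-component of $Q_iy$ converges a.e., and so, being bounded, in $L^2$. Since $p_i\to p$ strongly and $\lambda_i\to\lambda$ weakly, we get $\int\langle q_i-q,Q_iy\rangle\to0$. Now (3.11) with $y_i=y$, and Fatou's lemma with the bound $K|q||y|$, give
$$\langle\xi,(y(a),y(b))\rangle+\int_a^b\big(\langle p,y'\rangle+h_t^\circ(0;y)\big)dt\ge0\qquad\forall\,y\in W.\tag{3.13}$$
Here $h_t^\circ(0;v)$ is continuous in $v$, and it is measurable in $t$ because the upper limit in (G) may be taken over rational $z$ and $s$. It follows that $t\mapsto\partial_Ch_t(0)$ has a measurable graph.

Let $Z$ be the set of its measurable selections. These satisfy $|\zeta|\le K|q|$, so $Z$ is closed, bounded and convex in $L^2$, hence weakly compact. The functionals
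$$T_\zeta(y):=\langle\xi,(y(a),y(b))\rangle+\int_a^b\big(\langle p,y'\rangle+\langle\zeta,y\rangle\big)dt,\qquad\zeta\in Z,$$
thus form a weakly compact convex subset of the dual of $W$. By (G) and (S), its support function is the left side of (3.13) (this is the usual argument for integral functionals [5, §2.7]). The support function is nonnegative, so by separation $T_\zeta=0$ for some $\zeta\in Z$. By the du Bois-Reymond lemma, $p$ agrees a.e. with an arc satisfying $p'=\zeta$, which is (3.4). Integration by parts then gives $\xi=(p(a),-p(b))$, and (3.12) becomes (3.2).

*Condition (3.1).* Suppose that $\lambda_0=0$ and $p=0$. Then $\xi=0$ and $p_i\to0$ in $L^2$, so $\lambda_i\to0$ in $L^2$ by (3.10). This contradicts $\|m_i\|=1$. We may therefore divide $(p,\lambda_0,\lambda)$ by $\lambda_0+\|p\|_\infty$, which preserves (3.2)–(3.5). □

**Remark on [H5].** The covering condition serves only to obtain (3.10), and the summability of $r$ is what permits the change of time in Step 1. An example in [8] shows that the theorem fails if the bound by $r$ is omitted.

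**Remark on [H6].** Convexity is used twice: to show that $\nu_i>0$, and to extend the Weierstrass inequality from $C_t$ to $G_t(0,U_t)$. It cannot be dropped [8, 9]. Neither use requires $G_t(x,U_t)$ to be closed, since the completeness needed for (E) comes from the weights $c$.

**Tangential covering conditions.** For conical constraints, [8, Theorem 3.2] weakens [H5] by adapting the proof of the main theorem. That result can also be read off from Theorem 3.1 by means of a slack variable.

THEOREM 3.2. *Assume* [H1]–[H4] *and* [H6], *and let each $\Phi_t$ be a closed convex cone. Suppose that, for some $\delta>0$ and some summable $r$,*
$$B(\theta_t^*,\delta)\subset\{\theta_t(x_*(t),u):u\in U_t,\ |f_t(x_*(t),u)|\le r(t)\}-\Phi_t\quad\text{a.e.}$$
*Then the conclusions of Theorem 3.1 hold.*

*Proof.* Take $(u,\sigma)\in U_t\times\Phi_t$ as the control, and $\theta_t(x,u)-\sigma\in\Phi_t$ as the mixed constraint. Since $\Phi_t+\Phi_t=\Phi_t$, the new constraint implies the old one, so $(x_*,(u_*,0))$ is a local minimizer. Hypotheses [H1]–[H4] carry over, the displayed inclusion is [H5] for the new problem, and [H6] holds because $G_t(x,U_t)-(\{0\}\times\Phi_t)$ is convex. Apply Theorem 3.1, and put $\sigma=0$ in (3.5). □
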